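\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Gh}{\widehat{\mathbf{G}}}
\newcommand{\Bh}{\widehat{\mathbf{B}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\ab}{\bar\alpha}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}

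\begin{document}
\title{Robustness and Accuracy of Approximate Message Passing with Unitary Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing with unitary transformation (UT-AMP) and vector AMP (VAMP) estimate a vector $\x$ from a noisy version of $\A\x$ at the same cost. UT-AMP has been reported to be the more robust of the two, but this has not been proved, and it has not been known whether it is equally accurate. In this work, we make both comparisons. For every matrix and every convex separable penalty with a regular minimizer, we prove that UT-AMP is locally stable whenever VAMP is. The converse is false. For Gaussian priors with arbitrary variances, the comparison holds for global convergence. We then prove that UT-AMP is not Bayes optimal. For large right-rotationally invariant matrices with any bounded spectrum, it fails to converge to the mean square error of VAMP for every non-Gaussian prior with bounded posterior variance, and the ratio of the two errors can be arbitrarily large.

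The loss comes from one scalar update. After that update is replaced, UT-AMP has the fixed points of VAMP, and for log-concave priors it is still stable whenever VAMP is.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{pproximate} message passing (AMP) \cite{dmm} is a low-cost iterative method for recovering a length-$N$ vector $\x$ with independent elements $x_i\sim p_i$ from
\begin{equation}
\mathbf y=\A\x+\mathbf n,
\end{equation}
where $\A$ is a known nonzero real $M\times N$ matrix and $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\I)$. It is designed for large matrices with i.i.d.\ elements and is fragile outside that class \cite{rsfs}. Two widely used remedies start from the singular value decomposition (SVD) $\A=\mathbf U\bm\Lambda\V$. Guo and Xi \cite{gx} apply AMP to the transformed observation $\mathbf U^T\mathbf y$, which gives UT-AMP, later also called UAMP. VAMP \cite{vamp} and the closely related orthogonal AMP \cite{oamp} alternate between a denoiser and a linear estimator. In both remedies an iteration takes two matrix-vector products.

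When $\V$ is Haar distributed, the mean square error (MSE) of VAMP obeys a rigorous state evolution, whose fixed points agree with the replica prediction for the minimum MSE \cite{vamp}, \cite{tak}. Much less is known about UT-AMP. The analysis in \cite{gx} proves convergence for every matrix when the priors are Gaussian with a common variance, and leaves non-Gaussian priors open. Reference \cite{rsfs} gives a sufficient condition for the local stability of AMP with frozen stepsizes. The evidence beyond this is numerical. UT-AMP performs well in sparse and bilinear recovery, where a scalar recursion is used to predict its MSE empirically \cite{ygl}, \cite{sbl}, and it is reported to be more robust than VAMP on correlated matrices \cite{guamp}. Two questions therefore remain for anyone choosing between the algorithms: is UT-AMP really more robust, and does it reach the same accuracy?

In this work, we show that the answer to the first question is yes for convex problems, instance by instance. Whenever VAMP is stable at a minimizer, so is UT-AMP (Theorem~\ref{t:dom}). No randomness or large dimension is assumed, and both algorithms adapt their own variances. The answer to the second question is no. For Haar distributed $\V$, UT-AMP misses the MSE of VAMP for every spectrum and every non-Gaussian prior with bounded posterior variance (Theorem~\ref{t:gap}), and it can have an error floor where VAMP has none (Theorem~\ref{t:floor}). The two effects come from different lines of the algorithm, so one can obtain the fixed points of VAMP and keep the advantage in stability (Theorem~\ref{t:fix}). Our stability results are local except for Gaussian priors. We do not prove global convergence for other priors.

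Notations: Vectors and matrices are written in bold lowercase and uppercase letters. The symbol $\avg{\cdot}$ denotes the average of the elements of a vector, or the normalized trace of a matrix. The superscript $+$ denotes the pseudoinverse, $\|\cdot\|$ is the spectral norm of a matrix, and $\preceq$ is the semidefinite order. Scalar functions of a symmetric matrix act on its eigenvalues, and we write them as fractions when convenient.

\section{UT-AMP and VAMP}
Define $\Y=\A^T\A/\sigma^2$, $\bb=\A^T\mathbf y/\sigma^2$ and
\begin{equation}
\Gamma(\tau)=\avg{\Y(\I+\tau\Y)^{-1}}.
\end{equation}
Both algorithms use an elementwise denoiser $m(\h,\gamma)$, $\gamma>0$. In MMSE (minimum MSE) estimation, its $i$-th element is the mean of the distribution proportional to $e^{h_ix-\gamma x^2/2}p_i(dx)$. In MAP (maximum a posteriori) estimation with penalties $f_i$, it is the minimizer of $f_i(x)+\gamma x^2/2-h_ix$. We write $m'$ for the elementwise derivative in $\h$. In the MMSE case this is the posterior variance.

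Algorithm 1 is Algorithm 3 of \cite{gx} in the variables $\tau=\tau_x$, $\gamma=1/\tau_q$, $\uu=\V^T\bm\Lambda^T\mathbf s$ and $\h=\mathbf q/\tau_q$. Algorithm 2 is Algorithm 3 of \cite{vamp} in the variables $\h_j=\gamma_j\mathbf r_j$. The SVD makes the matrix inverses diagonal.

\begin{algorithm}
\caption{UT-AMP}
Choose $\x^0$ and $\tau^0>0$, and put $\uu^{-1}=\mathbf 0$. For $t=0,1,\dots$

1. $\gamma^t=\Gamma(\tau^t)$

2. $\uu^t=(\I+\tau^t\Y)^{-1}(\bb-\Y\x^t+\tau^t\Y\uu^{t-1})$

3. $\h^t=\gamma^t\x^t+\uu^t$

4. $\x^{t+1}=m(\h^t,\gamma^t)$, \ $\tau^{t+1}=\avg{m'(\h^t,\gamma^t)}$
\end{algorithm}

\begin{algorithm}
\caption{VAMP}
Choose $\h_1$ and $\gamma_1$. Repeat

1. $\x_1=m(\h_1,\gamma_1)$, \ $\tau_1=\avg{m'(\h_1,\gamma_1)}$

2. $\h_2=\x_1/\tau_1-\h_1$, \ $\gamma_2=1/\tau_1-\gamma_1$

3. $\x_2=(\Y+\gamma_2\I)^{-1}(\bb+\h_2)$, \ $\tau_2=\avg{(\Y+\gamma_2\I)^{-1}}$

4. $\h_1=\x_2/\tau_2-\h_2$, \ $\gamma_1=1/\tau_2-\gamma_2$
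\end{algorithm}

Fixed points of VAMP are understood to have $\gamma_1,\gamma_2>0$. At such a point $\x_1=\x_2$ and $\tau_1=\tau_2=1/(\gamma_1+\gamma_2)$. Substitution shows that the fixed points of both algorithms are described by
\begin{equation}\label{fp}
\x^*=m(\h^*,\gamma),\qquad \tau=\avg{m'(\h^*,\gamma)},\qquad \h^*=\gamma\x^*+\bb-\Y\x^*,
\end{equation}
together with one relation between $\gamma$ and $\tau$. For UT-AMP it is $\gamma=\Gamma(\tau)$. For VAMP it is $\gamma=\gamma_1=R(\tau)$, where
\begin{equation}\label{Rdef}
R(\tau)=1/\tau-\gamma_2,\qquad \avg{(\Y+\gamma_2\I)^{-1}}=\tau,\qquad \gamma_2>-\lambda_{\min}(\Y).
\end{equation}
This is the $R$-transform of $\Y$ at $-\tau$ \cite{gec}. From (\ref{Rdef}), $\tau R(\tau)=\avg{\Y(\Y+\gamma_2\I)^{-1}}>0$. Hence $\tau\gamma_2<1$ and
\begin{equation}\label{RG}
R(\tau)=\avg{\Y(\tau\gamma_2\I+\tau\Y)^{-1}}>\Gamma(\tau).
\end{equation}

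\section{Robustness of UT-AMP}\label{s:rob}
\subsection{A Stability Criterion}
A fixed point is called \emph{stable} if the Jacobian of the whole iteration, including the scalar updates, has spectral radius less than 1. We consider two settings.
\begin{itemize}
\item \emph{MMSE setting.} Every $p_i$ is log-concave.
\item \emph{MAP setting.} Every $f_i$ is closed and convex. For each $i$, either $f_i$ is $C^3$ near $x_i^*$, or $(\bb-\Y\x^*)_i$ lies in the interior of $\partial f_i(x_i^*)$.
\end{itemize}
The second setting covers the LASSO and box constraints under strict complementarity. Gaussian priors belong to both.

At a fixed point, the $i$-th element of $m'$ has the form $1/(\gamma+F_i)$ with $F_i\in[0,\infty]$. In the MAP setting, $F_i$ equals $f_i''(x_i^*)$ or $\infty$, and $\x^*$ minimizes $\sum_if_i(x_i)+\|\mathbf y-\A\x\|^2/2\sigma^2$, so neither depends on $\gamma$. Throughout this section we assume the nondegeneracy condition
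\begin{equation}\label{nd}
\text{no nonzero vector in }\ker\A\text{ is supported on }\{i:F_i=0\}.
\end{equation}
At a fixed point of UT-AMP, define
\begin{equation}
\G=\Diag\Big(\frac{\gamma}{\gamma+F_i}\Big),\qquad \B=\frac{\tau\Y}{\I+\tau\Y},\qquad
\kappa(\G,\B)=\Big\|\Big(\frac{\G}{\I+\G}\Big)^{1/2}\Big(\frac{\B}{\I+\B}\Big)^{1/2}\Big\|^2 .
\end{equation}
The number $\alpha=\gamma\tau=\avg\G=\avg\B$ is the parameter $\alpha$ of \cite{gx}. Since $\G\preceq\I$ and $\|\B\|<1$, we always have $\kappa<1/4$.

\begin{thm}\label{t:crit}
In either setting, a fixed point of UT-AMP is stable if $\kappa(\G,\B)<\alpha$, and in particular if $\alpha\ge1/4$. In the MAP setting, $\kappa<\alpha$ is also necessary. For Gaussian priors the fixed point is unique, and if $\kappa<\alpha$ then $\x^t$ converges to the posterior mean from every initialization.
\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

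\subsection{Comparison with VAMP}
\begin{thm}\label{t:dom}
Let $\A$ be any matrix and consider the MAP setting. Suppose that VAMP has a fixed point with estimate $\x^*$ which is stable or, more generally, at which its Jacobian has no real eigenvalue below $-1$. Then UT-AMP has exactly one fixed point with estimate $\x^*$, and this fixed point is stable. For Gaussian priors with arbitrary variances, if VAMP converges from every initialization, then so does UT-AMP.
\end{thm}

The comparison carries over to sparse recovery with a spike-and-slab prior at low noise, although that prior is not log-concave.

\begin{cor}\label{c:bg}
Fix $\A$, $\x$ and $\mathbf n_0$, let $\mathbf n=\sigma\mathbf n_0$, and assume that the columns of $\A$ on the support of $\x$ are independent. Use the MMSE denoiser of the prior $(1-\rho)\delta_0+\rho\mathcal N(0,1)$, $0<\rho<1$. Suppose that, along a sequence $\sigma\to0$, VAMP has stable fixed points for which $(\x^*-\x)/\sigma$ converges and $\sigma^2\gamma_1$, $\sigma^2\gamma_2$ have finite positive limits. Then, for all small $\sigma$, UT-AMP has a stable fixed point within $o(\sigma)$ of the least squares estimate on the true support.
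\end{cor}
\begin{proof}[Proof of Theorem~\ref{t:dom} and Corollary~\ref{c:bg}]
See Appendix B.
\end{proof}

For Gaussian priors, $\alpha$ does not depend on $\V$. The same comparison shows that only exceptional matrices $\V$ cause divergence.

\begin{thm}\label{t:haar}
For every $\alpha_0>0$ there are $c,N_0>0$ with the following property. Fix any singular values, any $\sigma$ and any Gaussian priors such that $\alpha\ge\alpha_0$ and $N\ge N_0$, and let $\V$ be Haar distributed. With probability at least $1-e^{-cN}$, UT-AMP converges for every $\mathbf y$ and every initialization.
\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

\textbf{Remarks}:
\begin{itemize}
\item Theorem 1 of \cite{gx} is stated for all Gaussian priors, but its proof replaces each posterior variance by the average, which requires equal prior variances. Some condition is needed otherwise. Any diagonal $\G,\B$ with elements in $(0,1)$ and a common average $\alpha$ arise from Gaussian priors, on taking $\gamma=1$ and $\tau=\alpha$ and solving for $F_i$ and $\Y$. If both are close to $\Diag(1,0,0,0,0)$, then $\kappa\approx1/4$ exceeds $\alpha\approx1/5$.
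\item The converse of Theorem~\ref{t:dom} is false. In the same way, the matrices $\bar\G,\bar\B$ of VAMP in (\ref{bars}) can both be taken close to $\Diag(1,\dots,1,0)$, with $N\ge3$. By (\ref{T}), VAMP then has an eigenvalue close to $-(N-1)$. UT-AMP converges globally, because (\ref{odds}) gives $\alpha>1/4$. The precisions play no part in this divergence, so the example also shows that \cite[Theorem 4]{gec} needs a restriction on unequal fixed precisions.
\item Convexity cannot be dropped. For $\A=\I$, VAMP is exact after one pass. The linearized UT-AMP has $2\times2$ blocks with determinants $\alpha G_{ii}$, and one of these can exceed 1 when $F_i<0$.
\end{itemize}

\section{Accuracy of UT-AMP}
\subsection{UT-AMP Is Not Bayes Optimal}
We now let $N\to\infty$ under the following assumptions.
\begin{itemize}
\item $\V$ is Haar distributed, and $\A,\x,\mathbf n$ are independent. The eigenvalues of $\Y$ are deterministic and uniformly bounded. Their empirical distribution converges to the law of a variable $\sY$ with $\E\sY>0$.
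\item The $x_i$ are i.i.d.\ with a law $p$ that is not a point mass. The function $m$ is the MMSE denoiser of $p$, and $\sup_{h,\gamma}m'(h,\gamma)<\infty$.
\item $\tau^0$ and the common value of the elements of $\x^0$ are fixed constants.
\end{itemize}
Log-concavity is not required. All finite constellations, Bernoulli-Gaussian priors and strongly log-concave priors are allowed.

Let $\mathcal E_1(\gamma)$ be the minimum MSE for estimating $X\sim p$ from $\sqrt\gamma X+Z$ with $Z\sim\mathcal N(0,1)$. Let $\mathcal E_2(\gamma)=\E(\sY+\gamma)^{-1}$ and $\phi_j(\gamma)=1/\mathcal E_j(\gamma)-\gamma$. The state evolution of VAMP \cite{vamp}, \cite{tak} starts from $\gamma_1=0$ and repeats $\gamma_2=\phi_1(\gamma_1)$, $\gamma_1=\phi_2(\gamma_2)$.

Both $\phi_j$ are nondecreasing, because $-\mathcal E_j'$ is the mean of the squared posterior variance \cite{gwsv} and so is at least $\mathcal E_j^2$. Also $0<\phi_2\le\E\sY$. The recursion therefore increases to a fixed point with $\gamma_1^*,\gamma_2^*>0$, and the limiting MSE of VAMP is
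\begin{equation}
v^*=\mathcal E_1(\gamma_1^*)=\mathcal E_2(\gamma_2^*)=1/(\gamma_1^*+\gamma_2^*).
\end{equation}

\begin{thm}\label{t:gap}
For each $t$, the MSE $\|\x^t-\x\|^2/N$ of UT-AMP converges in probability to a constant $\varepsilon_t\ge v^*$. If $p$ is not Gaussian, then
\begin{equation}
\limsup_{t\to\infty}\varepsilon_t>v^*.
\end{equation}
\end{thm}
\begin{proof}
See Appendix D.
\end{proof}

The loss is not bounded by any constant factor, even for one fixed prior.

\begin{thm}\label{t:floor}
Let $s>0$ be sufficiently small, and let $p$ be the distribution on the lattice $6s\mathbb Z$ with weights proportional to $e^{-x^2/2}$. For any $L\ge s^{-2}$, let $\sY$ equal $s^{-2}$ or $L$ with equal probabilities. If $\tau^0\ge s$, then
\begin{equation}
v^*\le 2/L,\qquad \liminf_{t\to\infty}\varepsilon_t\ge s^2/4 .
\end{equation}
\end{thm}
\begin{proof}
See Appendix E.
\end{proof}

\textbf{Remarks}:
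\begin{itemize}
\item Bounds of the type $\varepsilon_t\ge v^*$ are known for first-order methods with Gaussian matrices \cite{cmw}, \cite{mw} and in spiked models with invariant noise \cite{dlm}. See also \cite{lm} for long-memory orthogonal AMP and \cite{tyr} for convex estimators. The point of Theorem~\ref{t:gap} is the strict inequality.
\item After conditioning on the singular values, Theorem~\ref{t:gap} applies to matrices with i.i.d.\ Gaussian elements. The original AMP attains $v^*$ on these matrices, so there the unitary transformation makes the estimate strictly worse.
\item The prior in Theorem~\ref{t:floor} is a shaped constellation of high order. The variance $1/\gamma^t$ stays at order $s$, far above the squared spacing $36s^2$. The denoiser never resolves the constellation, and UT-AMP acts as a linear equalizer.
\end{itemize}

\subsection{A Corrected UT-AMP}
The proof of Theorem~\ref{t:gap} traces the loss to (\ref{RG}). We call Algorithm 1 with Line 1 replaced by $\gamma^t=R(\tau^t)$ the \emph{corrected UT-AMP}. Its only extra cost is the monotone scalar equation (\ref{Rdef}). The rule itself comes from expectation consistent inference \cite{ow} and S-AMP \cite{samp}. S-AMP, however, diverges on mildly ill-conditioned matrices on which VAMP converges \cite{vamp}. With Lines 2 and 3 of UT-AMP, local stability is retained.

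\begin{thm}\label{t:fix}
For any matrix and any priors, the fixed points of VAMP are exactly the fixed points of the corrected UT-AMP with $\gamma\tau<1$. In either setting of Section~\ref{s:rob}, and under (\ref{nd}), such a point is stable for the corrected UT-AMP whenever it is stable for VAMP, and also whenever $\gamma\tau\ge1/4$.
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

\section{Conclusion}
We have compared UT-AMP with VAMP in robustness and in accuracy. On every regular convex problem, stability of VAMP implies stability of UT-AMP. On large right-rotationally invariant matrices, UT-AMP fails to converge to the MSE of VAMP unless the prior is Gaussian, and the ratio of the errors is unbounded. A change to one scalar update restores the fixed points of VAMP and preserves the comparison in stability. Global convergence of the corrected algorithm for non-Gaussian priors is not addressed here.

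\appendices
\section{Proof of Theorem \ref{t:crit}}
\subsection{Linearization of the denoiser}
We treat the variance as one more coordinate. At a fixed point put $\ell=\sqrt{N\tau/2}$, and represent perturbations of the input and the output of the denoiser by
\begin{equation}\label{coord}
\bom=(\delta\h-\x^*\delta\gamma,\,-\ell\,\delta\gamma),\qquad \bxi=(\delta\x,\,\ell\,\delta\tau/\tau).
\end{equation}
To first order, $\gamma\bxi=\Gh\bom$ for a matrix $\Gh$ of size $N+1$ whose upper left block is $\G$.

In the MAP setting, differentiation of $f_i'(m_i)+\gamma m_i=h_i$ shows that $\Gh$ is block lower triangular, with diagonal blocks $\G$ and $\avg{\G^2}/\avg\G$. (If $F_i=\infty$, then $m_i$ is locally constant.) All other steps of both algorithms are block diagonal in the coordinates (\ref{coord}), as computed below. The off-diagonal block of $\Gh$ thus affects no eigenvalue, and we set it to zero.

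In the MMSE setting, $\bom$ is the perturbation of the natural parameter of the statistic $\mathbf S=(\x-\x^*,\|\x-\x^*\|^2/2\ell)$ under the product distribution used by the denoiser, and $\bxi$ is the perturbation of its mean. Hence $\Gh=\gamma\Cov(\mathbf S)$.

\begin{lem}
In both settings, $\mathbf 0\preceq\Gh\preceq\I$.
\end{lem}
\begin{proof}
Only the upper bound in the MMSE setting needs proof. We use the argument of \cite{cfm}. If a density $e^{-W}$ has $W''\ge\gamma$ and $\varphi$ is a quadratic polynomial, then
\begin{equation}\label{cfm}
\gamma\Var\varphi\le(\E\varphi')^2+\tfrac12\Var\varphi'.
\end{equation}
To prove this, scale to $\gamma=1$. By Moreau regularization of $W-x^2/2$, we may assume that $W'$ is Lipschitz. The function $w(x)=e^{W(x)}\int_x^\infty(\varphi-\E\varphi)e^{-W}$ has polynomial growth and solves $W'w-w'=\varphi-\E\varphi$. Integration by parts and the Poincar\'e inequality $\E w'^2\ge\Var w$ give
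\[
\Var\varphi=\E\varphi'w=\E w'^2+\E W''w^2\ge2\Var w+(\E w)^2 .
\]
By the Cauchy--Schwarz inequality, $(\E\varphi'w)^2\le[\frac12\Var\varphi'+(\E\varphi')^2][2\Var w+(\E w)^2]$. This proves (\ref{cfm}).

Apply (\ref{cfm}) to $\varphi_i=k_i(x-x_i^*)+k_0(x-x_i^*)^2/2\ell$ and sum over $i$. The right sides add up to $\sum_{i\ge1}k_i^2+k_0^2N\tau/2\ell^2=\sum_{i\ge0}k_i^2$, as required.
\end{proof}

\subsection{Eigenvalues of UT-AMP}
Let $\nu=-\tau\Gamma'(\tau)/\gamma$. Since $\Gamma'<0<(\tau\Gamma)'$, we have $0\le\nu<1$. Define
\begin{equation}
\mathbf L(z)=\Diag\big(\I-z\B(z\I-\B)^{-1}/\alpha,\ \nu\big).
\end{equation}

\begin{lem}\label{l:Q}
The fixed point is stable if and only if the form $Q(\bxi)=\bxi^H(\Gh^++\mathbf L(-1))\bxi$ is positive definite on the range of $\Gh$. This remains true, with $\alpha=\gamma\tau$, if $\Gamma$ is replaced by any smooth rule with $0\le\nu<1$.
\end{lem}
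\begin{proof}
Consider a perturbation proportional to $z^t$ with $|z|\ge1$, and write $\bxi=(\e,\theta)$. The perturbation of $\tau^t$ drops out of Line 2, because $\uu^t=\uu^{t-1}$ at the fixed point. That line gives $\delta\uu=-(z/\tau)\B(z\I-\B)^{-1}\e$. Lines 1 and 3 then give $\bom=\gamma\mathbf L(z)\bxi$. Hence $z$ is an eigenvalue if and only if
\begin{equation}\label{eig}
z\bxi=\Gh\mathbf L(z)\bxi
\end{equation}
has a nonzero solution. Such a solution lies in the range of $\Gh$. Put
\[
a=\bxi^H\Gh^+\bxi,\qquad w=\|\e\|^2+\nu|\theta|^2,\qquad c_j=\beta_j|e_j|^2/\alpha,
\]
where $\beta_j\in[0,1)$ are the eigenvalues of $\B$ and $e_j$ are the coordinates of $\e$ in its eigenbasis. Then $w\le\|\bxi\|^2\le a$. Multiplying (\ref{eig}) by $\bxi^H\Gh^+/z$ gives
\begin{equation}\label{scal}
a-\frac wz+\sum_j\frac{c_j}{z-\beta_j}=0 .
\end{equation}

\textbf{Case 1}: $z$ is not real. The imaginary part of (\ref{scal}) gives $w/|z|^2=\sum_jc_j/|z-\beta_j|^2$. The real part then gives $a=\sum_jc_j\beta_j/|z-\beta_j|^2\le\|\B\|w/|z|^2<a$, which is impossible.

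\textbf{Case 2}: $z\ge1$. Both $a-w/z$ and the sum in (\ref{scal}) are nonnegative, so both vanish. This forces $\theta=0$, $\Gh\bxi=\bxi$ and $\B\e=\mathbf 0$. Then $\G\e=\e$ and $\A\e=\mathbf 0$, contrary to (\ref{nd}).

\textbf{Case 3}: $z=-\mu\le-1$. Multiplying (\ref{scal}) by $(\mu+1)/2$, we obtain
\[
a+w\le\frac{\mu+1}2\Big(a+\frac w\mu\Big)=\sum_j\frac{(\mu+1)c_j}{2(\mu+\beta_j)}\le\sum_j\frac{c_j}{1+\beta_j},
\]
that is, $Q(\bxi)\le0$.

Thus a positive definite $Q$ implies stability. Conversely, the form $\mu\Gh^++\mathbf L(-\mu)$ is positive definite on the range of $\Gh$ for large $\mu$. If it is not so at $\mu=1$, it is singular at some $\mu\ge1$, and this gives a solution of (\ref{eig}) with $z=-\mu$.
\end{proof}

If $(\e,\theta)$ is in the range of $\Gh$, then $\e$ is in the range of $\G$ and $\bxi^H\Gh^+\bxi\ge\e^H\G^+\e$, by taking a Schur complement. The condition $\kappa<\alpha$ is equivalent to
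\begin{equation}\label{crit}
\F+2\gamma\I\succ\frac{\Y}{\I+2\tau\Y}\quad\text{on vectors supported on }\{i:F_i<\infty\},
\end{equation}
where $\F=\Diag(F_i)$. Indeed, on these vectors the two sides are $\gamma(\G^++\I)$ and $\gamma\B(\I+\B)^{-1}/\alpha$. So $\kappa<\alpha$ gives $Q>0$ when $\e\ne\mathbf 0$, and $Q\ge a>0$ when $\e=\mathbf 0\ne\bxi$. In the MAP setting $\Gh$ is block diagonal, so (\ref{crit}) is also necessary.

\subsection{The variance recursion}
In the MAP setting, the fixed points with estimate $\x^*$ correspond to the positive solutions of
\begin{equation}\label{psi}
\tau=\psi(\tau):=\avg{(\Gamma(\tau)\I+\F)^{-1}}.
\end{equation}
Suppose that some $F_i$ is finite, and let $n_0$ be the number of zeros among the $F_i$. The function $\tau\Gamma(\tau)$ increases strictly from 0 to $\operatorname{rank}(\A)/N$. Hence $\psi(\tau)/\tau$ decreases strictly from $\infty$ to $n_0/\operatorname{rank}(\A)$, and there is exactly one solution if $n_0<\operatorname{rank}(\A)$.

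For Gaussian priors, $n_0=0$ and $\tau^{t+1}=\psi(\tau^t)$. As $\psi$ is increasing, $\tau^t$ converges to the solution. The vector $(\x^t-\x^*,\uu^{t-1}-\bb+\Y\x^*)$ obeys a homogeneous linear recursion whose matrices converge. If $\kappa<\alpha$, their limit has spectral radius less than 1, so this vector tends to zero. \hfill$\square$

\section{Proofs of Theorem \ref{t:dom}, Corollary \ref{c:bg} and Theorem \ref{t:fix}}
\subsection{A necessary condition for the stability of VAMP}
At a fixed point of VAMP, put $\bar\tau=1/(\gamma_1+\gamma_2)$ and
\begin{equation}\label{bars}
\bar\G=\frac{\gamma_1}{\gamma_1\I+\F},\qquad\bar\B=\frac{\Y}{\gamma_2\I+\Y},\qquad\ab=\gamma_1\bar\tau=\avg{\bar\G}=\avg{\bar\B}.
\end{equation}
Use the coordinates (\ref{coord}) for $(\h_j,\gamma_j)$ and $(\x_j,\tau_j)$, and let $\Gh$ be evaluated at this fixed point. The four lines of Algorithm 2 linearize to
\[
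\gamma_1\bxi_1=\Gh\bom_1,\qquad\bom_2=\bxi_1/\bar\tau-\bom_1,\qquad\gamma_2\bxi_2=(\I-\Bh)\bom_2,\qquad\bom_1^{\rm new}=\bxi_2/\bar\tau-\bom_2,
\]
where
\[
\Bh=\Diag(\bar\B,\beta_0),\qquad 1-\beta_0=\frac{\gamma_2}{\bar\tau}\avg{(\Y+\gamma_2\I)^{-2}}=\frac{\avg{(\I-\bar\B)^2}}{1-\ab}.
\]
We have $\beta_0>0$ because $\Y\neq\mathbf 0$, and $\beta_0\le\ab$ by Jensen's inequality. The Jacobian is
\begin{equation}\label{T}
\mathbf T=-\frac{(\Bh-\ab\I)(\Gh-\ab\I)}{\ab(1-\ab)} .
\end{equation}

\begin{lem}\label{l:V}
Let $\ab<1/2$ and $c_0=(1-2\ab)/(1-\ab)\in(0,1)$. If $\mathbf T$ has no real eigenvalue below $-1$, then
\begin{equation}\label{star}
c_0(\Gh^+-\I)+2\I\succeq\frac{\Bh}{\ab\,((1-2\ab)\I+\Bh)}\quad\text{on the range of }\Gh .
\end{equation}
\end{lem}
\begin{proof}
For $\mu\ge1$, the matrix $\mathbf P_\mu=\ab[(\mu(1-\ab)-\ab)\I+\Bh]$ is positive definite, and $\mathbf K_\mu=\mathbf P_\mu^{-1}(\Bh-\ab\I)$ is symmetric. From (\ref{T}),
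\[
\ab(1-\ab)(\mu\I+\mathbf T)=\mathbf P_\mu(\I-\mathbf K_\mu\Gh).
\]
So the symmetric matrix $\I-\Gh^{1/2}\mathbf K_\mu\Gh^{1/2}$ is invertible for all $\mu>1$. It tends to $\I$ as $\mu\to\infty$, and is therefore positive semidefinite at $\mu=1$. This means that $\Gh^+\succeq\mathbf K_1$ on the range of $\Gh$. Now (\ref{star}) follows from the identity
\[
c_0\Big(\frac{\beta-\ab}{\ab(1-2\ab+\beta)}-1\Big)+2=\frac{\beta}{\ab(1-2\ab+\beta)}.\qedhere
\]
\end{proof}

Substituting (\ref{bars}), we find that $\gamma_1$ times the upper left block on the right of (\ref{star}) is
\begin{equation}\label{D}
\mathbf D=\frac{\Y}{(1-\ab)((1-2\ab)\I+2\bar\tau\Y)} .
\end{equation}

\subsection{Proof of Theorem \ref{t:dom}}
The algorithms share $\x^*$ and $\F$ but have different variances, which we compare first. By (\ref{bars}), some $F_i$ is finite and $n_0/N\le\ab<\operatorname{rank}(\A)/N$. So (\ref{psi}) has a unique solution $\tau$. By (\ref{RG}), $\Gamma(\bar\tau)<\gamma_1$ and hence $\psi(\bar\tau)>\bar\tau$. It follows that $\tau>\bar\tau$, $\gamma<\gamma_1$ and $\alpha=\avg\G\le\ab$.

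Put $c=\gamma/\gamma_1<1$ and $c'=\tau\gamma_2$. Since $\avg\B\le\avg{\bar\B}$, we have $c'\le1$. Also $c'>\bar\tau\gamma_2=1-\ab$, and
\[
\G=\frac{c\,\bar\G}{\I-(1-c)\bar\G},\qquad\B=\frac{c'\bar\B}{\I-(1-c')\bar\B},\qquad cc'=\frac{\alpha(1-\ab)}{\ab}.
\]
The second identity gives $\alpha\ge c'\ab$, and the third then gives
\begin{equation}\label{cbound}
c\ge1-\ab .
\end{equation}
The first two right sides are convex functions of $\bar\G$ and $\bar\B$. By Jensen's inequality, $\alpha/(1-\alpha)$ is at least $c\ab/(1-\ab)$ and at least $c'\ab/(1-\ab)$. Multiplying these bounds yields
\begin{equation}\label{odds}
\frac{\alpha}{(1-\alpha)^2}\ge\frac{\ab}{1-\ab}.
\end{equation}

\textbf{Case 1}: $\ab\ge1/2$. Then (\ref{odds}) gives $\alpha>1/4$, and Theorem~\ref{t:crit} applies.

\textbf{Case 2}: $\ab<1/2$. Multiply the upper left block of (\ref{star}) by $\gamma$. On vectors supported on $\{i:F_i<\infty\}$, we obtain
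\[
\F+2\gamma\I\succeq cc_0\F+2\gamma\I\succeq c\,\mathbf D\succeq\frac{\Y}{(1-2\ab)\I+2\tau\Y}\succeq\frac{\Y}{\I+2\tau\Y},
\]
where the third step uses (\ref{cbound}) and $\tau>\bar\tau$. Equality at a vector $\e$ requires $\F\e=\mathbf 0$ in the first step and $\Y\e=\mathbf 0$ in the last. By (\ref{nd}), $\e=\mathbf 0$. Hence (\ref{crit}) holds and UT-AMP is stable.

Finally, let the priors be Gaussian and let VAMP converge from every initialization. Its limiting precisions are positive, since $\gamma_2\ge\min_iF_i>0$. If it is started at these precisions, its iteration for $\h_1$ is affine, so the upper left block of $\mathbf T$ has spectral radius at most 1. The remaining eigenvalue is nonnegative, because $\beta_0\le\ab\le\avg{\bar\G^2}/\ab$. Thus UT-AMP is stable, and it converges globally by Theorem~\ref{t:crit}. \hfill$\square$

\subsection{Proof of Corollary \ref{c:bg}}
In both algorithms, write each estimate as $\x+\sigma\x'$ and substitute $\h=\gamma\x+\h'/\sigma$, $\uu=\uu'/\sigma$, $\gamma=\gamma'/\sigma^2$ and $\tau=\sigma^2\tau'$. The algorithms keep their form, with $\Y=\A^T\A$ and $\bb=\A^T\mathbf n_0$.

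In the distribution used by the denoiser for $x_i'$, the slab has weight of order $\sigma$. If $x_i=0$, the spike is at 0 and has weight $1-\rho$. If $x_i\ne0$, the spike is at $-x_i/\sigma$ and has weight $\exp(-\gamma'x_i^2/2\sigma^2+O(1/\sigma))$. As $\sigma\to0$, all moments therefore converge to those of $\delta_0$ in the first case and of $\mathcal N(h_i'/\gamma',1/\gamma')$ in the second, locally uniformly in $(\h',\gamma')$.

Derivatives of the denoiser are polynomials in these moments. So both iteration maps converge, locally in $C^1$, to their MAP versions with $f_i=0$ on the support of $\x$ and the constraint $x_i'=0$ elsewhere. The limiting problem satisfies (\ref{nd}), and its minimizer is the rescaled least squares estimate. The given fixed points converge to a fixed point of the limiting VAMP with spectral radius at most 1. By Theorem~\ref{t:dom}, the limiting UT-AMP has a stable fixed point. A stable fixed point persists under small $C^1$ perturbations. \hfill$\square$

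\subsection{Proof of Theorem \ref{t:fix}}
The first claim follows from (\ref{fp}) and (\ref{Rdef}), since $\gamma_2>0$ means $\gamma\tau<1$. At a common fixed point, $\tau=\bar\tau$, $\gamma=\gamma_1$ and $\alpha=\ab$, and the two algorithms have the same $\Gh$. Differentiating (\ref{Rdef}), we find that $\nu=-\tau R'(\tau)/\gamma$ satisfies
\[
0<1-\nu=\frac{\beta_0(1-\alpha)}{\alpha(1-\beta_0)}\le\frac{\beta_0}{\alpha}\le1 .
\]
So Lemma~\ref{l:Q} applies. If $\alpha\ge1/4$, then $\kappa<\alpha$ and the point is stable as before.

Let $\alpha<1/4$ and let VAMP be stable. By (\ref{star}), on the range of $\Gh$,
\[
\Gh^++\mathbf L(-1)\succeq(1-c_0)(\Gh^+-\I)+\Diag\Big(\frac1\gamma\Big[\mathbf D-\frac{\Y}{\I+2\tau\Y}\Big],\ \frac{\beta_0}{\alpha(1-2\alpha+\beta_0)}-(1-\nu)\Big).
\]
By (\ref{D}), the matrix in square brackets is positive semidefinite with kernel $\ker\A$. The last scalar is positive, because $1-2\alpha+\beta_0<1$. Hence $Q(\bxi)\le0$ forces $\Gh\bxi=\bxi$, $\theta=0$ and $\A\e=\mathbf 0$. By (\ref{nd}), $\bxi=\mathbf 0$. \hfill$\square$

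\section{Proof of Theorem \ref{t:haar}}
We use three published results.
\begin{itemize}
\item[(i)] For independent normalized GOE matrices, the norm of any polynomial converges almost surely to the norm of the same polynomial in free semicircular elements \cite{schultz}.
\item[(ii)] The product of two free centered elements of a tracial von Neumann algebra has spectral radius equal to the product of their $L^2$ norms \cite[Proposition 4.1]{hl}.
\item[(iii)] A function on $SO(N)$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by $r$ with probability at most $2e^{-c'Nr^2}$, where $c'>0$ is absolute \cite[Section 4.4]{agz}.
\end{itemize}

By Theorem~\ref{t:crit}, we may assume $\alpha\le1/4$. We claim that $\E\kappa\le\alpha-\alpha_0^2/2$ for all large $N$, uniformly in the data. If not, take a sequence of violations along which $\alpha$ and the eigenvalue distributions of $\G$ and $\B$ converge. Denote the limit of $\alpha$ by $\alpha_\infty$, and fix $\ab\in(\alpha_\infty,1/2)$.

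Following the coupling idea of \cite{cm}, we realize the eigenvectors of $\G$ and $\B$ as those of independent GOE matrices $\mathbf W_1$ and $\mathbf W_2$, with the eigenvalues in increasing order. This preserves the law of $\kappa$. Let $q_1,q_2$ be the limiting quantile functions of $\G$ and $\B$, extended by 1 on $[1,\infty)$, and let $\Phi$ be the semicircle distribution function. Define the continuous functions
\[
\chi_j(\lambda)=\min\Big\{1,\ \epsilon_j+\frac1{\epsilon_j}\int_{\epsilon_j}^{2\epsilon_j}q_j(\Phi(\lambda)+r)\,dr\Big\}.
\]
The semicircle mean of $\chi_j$ is continuous in $\epsilon_j$. It tends to $\alpha_\infty$ as $\epsilon_j\to0$ and equals 1 at $\epsilon_j=1$. Choose $\epsilon_j$ so that it equals $\ab$.

Convergence of the eigenvalue distributions gives $\G\preceq\chi_1(\mathbf W_1)$ and $\B\preceq\chi_2(\mathbf W_2)$ for all large $N$, almost surely. The function $\kappa$ is monotone in both arguments. By (i) and polynomial approximation, $\limsup\E\kappa\le\kappa(g,b)$, where $g,b$ are free elements with mean $\ab$, $\epsilon_1\le g\le1$ and $0\le b\le1$.

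Each of $g,b$ has variance at most $\ab(1-\ab)$. By (ii), the operator (\ref{T}) formed from $g$ and $b$ has spectral radius at most 1. The proof of Lemma~\ref{l:V} applies unchanged to bounded operators, and gives
\[
g^{-1}+1\succeq c_0(g^{-1}-1)+2\succeq\frac{b}{\ab(1-2\ab+b)}\succeq\frac{b}{\ab(1-\ab)(1+b)} .
\]
Thus $\kappa(g,b)\le\ab(1-\ab)$. Letting $\ab\downarrow\alpha_\infty$ gives $\limsup\E\kappa\le\alpha_\infty-\alpha_\infty^2$, a contradiction. This proves the claim.

Finally, $\kappa$ is 1-Lipschitz in $\V$ and does not change when a row of $\V$ changes sign. So (iii) shows that $\kappa<\alpha$ with probability at least $1-e^{-cN}$, and Theorem~\ref{t:crit} completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{t:gap}}
The input to the denoiser of UT-AMP need not be the signal plus Gaussian noise. We therefore track the information contained in the whole history of the algorithm. We show that convergence to the MSE $v^*$ would force the iterates toward the fixed point of VAMP, and that UT-AMP cannot remain there.

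\subsection{The large system limit}
Write $\V\Y\V^T=\Diag(\bm\lambda)$. Then $(\V\bb)_i=\lambda_i(\V\x)_i+\sqrt{\lambda_i}\,n_i'$, where $\mathbf n'$ is standard Gaussian and independent of $(\x,\V)$. Line 2 of Algorithm 1 acts elementwise on $\V\x^t$ and $\V\uu^{t-1}$, while Lines 3 and 4 act elementwise on $\x^t$ and $\uu^t$.

We run the same algorithm on random variables in two probability spaces. The \emph{signal space} carries $X\sim p$. The \emph{spectral space} carries independent $\sY$, $\tilde X\sim\mathcal N(0,\E X^2)$ and $Z_0\sim\mathcal N(0,1)$, and we put $\sfb=\sY\tilde X+\sqrt\sY Z_0$. Each space also carries a supply of fresh independent standard Gaussians. Averages are replaced by expectations.

Multiplication by $\V$ is replaced by a linear $L^2$ isometry $W\mapsto\tilde W$, which is built as the algorithm proceeds. Initially it only maps $X$ to $\tilde X$. When it must be applied to a variable $W$ outside its domain, we extend it by mapping the normalized component of $W$ orthogonal to the domain to a fresh Gaussian. Multiplication by $\V^T$ is treated in the same way, with the spaces exchanged. Let $X^t$ and $U^t$ be the resulting iterates.

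\begin{lem}
After any fixed number of steps, the joint empirical distribution of the elements of the vectors in each basis converges in probability, in the 2-Wasserstein distance, to the joint law of the corresponding variables. The scalars $\tau^t,\gamma^t$ converge to their counterparts.
\end{lem}
\begin{proof}
This is the conditioning argument of \cite{vamp}, \cite{tak}, and we proceed by induction. Keep a list of pairs $(\mathbf w_j,\V\mathbf w_j)$, starting with $(\x,\V\x)$, whose limits form a basis of the domain and its image. Given the list and $\mathbf n'$, the matrix $\V$ is Haar distributed subject to these linear constraints.

Let $\mathbf w$ be a function of the conditioning data, with limit $W$. Its projection on the span of the $\mathbf w_j$ has convergent coefficients and a known image. The image of the remainder is uniformly distributed on a sphere in a subspace of bounded codimension. Up to an error of norm $o(\sqrt N)$, it is therefore a multiple of a fresh standard Gaussian vector. If $W$ is outside the domain, this is the stated extension, and we add the pair to the list. Otherwise the remainder has norm $o(\sqrt N)$, and we discard it without further conditioning. The same argument applies to $\V^T$.

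The elementwise maps are continuous in the scalars and in $\lambda_i$, and uniformly Lipschitz in their other arguments. The function $m'$ is bounded and continuous. These steps therefore preserve Wasserstein convergence and keep all discarded errors of order $o(\sqrt N)$.
\end{proof}

In particular, $\varepsilon_t=\E(X^t-X)^2$. From now on we work with the random variables.

\subsection{The information in the history}
Let $O_k$ be the span of the signal-space variables that are inputs or outputs of the first $k$ multiplications made by the algorithm. At that stage the domain of the isometry is $O_k+\mathbb RX$. Put $\mathcal F_k=\sigma(O_k)$ and $\tilde{\mathcal F}_k=\sigma(\tilde O_k,\sY,\sfb)$. The next variable to be multiplied is measurable with respect to $\mathcal F_k$ or $\tilde{\mathcal F}_k$. Let $P_k$ be the orthogonal projection of $X$ on $O_k$, and let $e_k=\E(X-P_k)^2$.

\begin{lem}\label{l:info}
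For each $k$ there are numbers $0\le\gamma_{1,k}\le\gamma_1^*$ and $0<\gamma_{2,k}\le\gamma_2^*$, and variables $H_{1,k},H_{2,k}\in O_k$, with the following properties.
\begin{itemize}
\item[(a)] The law of $X$ given $\mathcal F_k$ is proportional to $\exp(H_{1,k}x-\gamma_{1,k}x^2/2)\,p(dx)$. Moreover, $H_{1,k}-\gamma_{1,k}X$ is $\mathcal N(0,\gamma_{1,k})$ and independent of $X$.
\item[(b)] The law of $\tilde X$ given $\tilde{\mathcal F}_k$ is proportional to $\exp((\tilde H_{2,k}+\sfb)x-(\gamma_{2,k}+\sY)x^2/2)\,dx$.
\item[(c)] $\gamma_{1,k}+\gamma_{2,k}=1/e_k$ and $H_{1,k}+H_{2,k}=P_k/e_k$.
\end{itemize}
\end{lem}
\begin{proof}
For $k=0$, take $H_{1,0}=H_{2,0}=0$, $\gamma_{1,0}=0$ and $\gamma_{2,0}=1/\E X^2\le\phi_1(0)\le\gamma_2^*$.

Suppose that the next step applies $\V$ to an $\mathcal F_k$-measurable $W$. If $W\in O_k$, nothing changes. Otherwise, let $f$ be the normalized component of $W$ orthogonal to $O_k$, and let $c=\E fX$. Then $P_{k+1}=P_k+cf$ and $e_{k+1}=e_k-c^2$. As $\mathcal F_{k+1}=\mathcal F_k$, we keep $\gamma_{1,k}$ and $H_{1,k}$. Since $P_{k+1}$ is $\mathcal F_k$-measurable, (a) gives
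\begin{equation}\label{ek}
e_{k+1}\ge\mathcal E_1(\gamma_{1,k})>0 .
\end{equation}
The projection of $f$ on the domain is $(c/e_k)(X-P_k)$. Hence, with a fresh Gaussian $Z$,
\[
\tilde f+\frac c{e_k}\tilde P_k=\frac c{e_k}\tilde X+\sqrt{\frac{e_{k+1}}{e_k}}\,Z .
\]
So $\tilde{\mathcal F}_{k+1}$ is obtained by adding one Gaussian observation of $\tilde X$. By Bayes' rule, (b) is preserved with
\begin{align*}
\gamma_{2,k+1}-\gamma_{2,k}&=\frac{c^2}{e_ke_{k+1}}=\frac1{e_{k+1}}-\frac1{e_k},\\
\tilde H_{2,k+1}-\tilde H_{2,k}&=\frac c{e_{k+1}}\Big(\tilde f+\frac c{e_k}\tilde P_k\Big)=\frac{\tilde P_{k+1}}{e_{k+1}}-\frac{\tilde P_k}{e_k}.
\end{align*}
This preserves (c). By (\ref{ek}) and monotonicity, $\gamma_{2,k+1}\le\phi_1(\gamma_{1,k})\le\phi_1(\gamma_1^*)=\gamma_2^*$.

A step that applies $\V^T$ is symmetric. It keeps $\gamma_{2,k}$ and $H_{2,k}$, and (b) gives $e_{k+1}\ge\mathcal E_2(\gamma_{2,k})$, so $\gamma_{1,k+1}\le\phi_2(\gamma_{2,k})\le\gamma_1^*$. The increment of $H_{1,k}$ is $\delta X\pm\sqrt\delta Z$ with $\delta=\gamma_{1,k+1}-\gamma_{1,k}$ and $Z$ fresh. This preserves the second part of (a).
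\end{proof}

Since $X^t\in O_{2t+1}$, we obtain $\varepsilon_t\ge e_{2t+1}\ge v^*$.

\subsection{A characterization of Gaussian priors}
\begin{lem}\label{l:gauss}
Let $\gamma,\gamma'>0$ and $\Delta=\gamma-\gamma'\ne0$. If
\begin{equation}\label{ident}
m(h,\gamma)=m(h',\gamma'),\qquad h'=h-\Delta\,m(h,\gamma),
\end{equation}
for all $h\in\mathbb R$, then $p$ is Gaussian.
\end{lem}
\begin{proof}
If $\Delta<0$, then $h\mapsto h'$ is a bijection of $\mathbb R$, and (\ref{ident}) holds with $\gamma$ and $\gamma'$ exchanged. So assume $\Delta>0$. Put $\Psi(h)=\log\int e^{hx-\gamma x^2/2}p(dx)$ and $v=\Psi''\ge0$. Let $\mathcal K_h$ be the distribution with density proportional to $\exp(\Psi(r)-(r-h')^2/2\Delta)$, and write $\mathcal Kg(h)=\int g\,d\mathcal K_h$.

Completing the square shows that $\mathcal K_h$ is the law of $h'+\Delta X'+\sqrt\Delta Z$, where $X'$ has law proportional to $e^{h'x-\gamma'x^2/2}p(dx)$ and $Z$ is an independent standard Gaussian. By (\ref{ident}), its mean is $h$. By the derivative of (\ref{ident}), its variance is
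\[
\Delta+\Delta^2m'(h',\gamma')=(1/\Delta-v(h))^{-1}.
\]
Its Fisher information for location is $1/\Delta-\mathcal Kv(h)$. The Cram\'er--Rao inequality therefore gives $\mathcal Kv(h)\le v(h)$. Equality at any one $h$ makes $\mathcal K_h$ Gaussian, so that $\Psi$ is quadratic and $p$ is Gaussian.

Suppose instead that the continuous function $v-\mathcal Kv$ is positive everywhere. Since $m'$ is bounded, the distributions $\mathcal K_h$ are uniformly sub-Gaussian about their means. Their variances are at least $\Delta$. The function $g(h)=\log(1+h^2)$ has $g''(h)\sim-2/h^2$ and $g'''(h)=O((1+|h|)^{-3})$. By Taylor's formula, $\mathcal Kg-g$ is bounded, and it is negative outside a compact interval $J$.

For $\epsilon>0$, let $h_\epsilon$ minimize $v+\epsilon g$. Then
\[
0<(v-\mathcal Kv)(h_\epsilon)\le\epsilon\,(\mathcal Kg-g)(h_\epsilon).
\]
Hence $h_\epsilon\in J$ and $\min_J(v-\mathcal Kv)=O(\epsilon)$. Letting $\epsilon\to0$ gives a contradiction.
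\end{proof}

\subsection{Completion of the proof}
Suppose that $p$ is not Gaussian and $\varepsilon_t\to v^*$. Take $k=2t+1$. Then $e_k\to v^*$, and Lemma~\ref{l:info} forces $\gamma_{j,k}\to\gamma_j^*$ for $j=1,2$. The projections $P_k$ on increasing subspaces converge in $L^2$ to some $P$. Extend the isometry to the closure of its domain. Orthogonality gives
\begin{align*}
\E(X^t-P_k)^2&=\varepsilon_t-e_k\to0,\\
\E\big(X^t-m(H_{1,k},\gamma_{1,k})\big)^2&=\varepsilon_t-\mathcal E_1(\gamma_{1,k})\to0,\\
\E\Big(\tilde X^t-\frac{\tilde H_{2,k}+\sfb}{\gamma_{2,k}+\sY}\Big)^2&=\varepsilon_t-\mathcal E_2(\gamma_{2,k})\to0 .
\end{align*}
The first line shows that $X^t\to P$. As $\sY$ is bounded, the third shows that $\tilde H_{2,k}\to(\gamma_2^*+\sY)\tilde P-\sfb$. By (c) and the second line, $H_{1,k}$ converges to a variable $H$ with
\begin{equation}\label{HP}
\tilde H=\gamma_1^*\tilde P+\sfb-\sY\tilde P,\qquad P=m(H,\gamma_1^*).
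\end{equation}
By (a), $H$ has the law of $\gamma_1^*X+\sqrt{\gamma_1^*}Z$, whose support is $\mathbb R$.

The variances $\tau^t$ are bounded. So the factor $\tau^t\sY/(1+\tau^t\sY)$ in Line 2 is bounded away from 1, and $\tilde U^t\to\sfb-\sY\tilde P$. By (\ref{HP}), $U^t\to H-\gamma_1^*P$.

Let $\gamma'$ be any limit point of $\gamma^t$. It is positive, and Lines 3 and 4 give
\[
P=m\big(H-(\gamma_1^*-\gamma')P,\ \gamma'\big).
\]
By (\ref{HP}), continuity and the full support of $H$, this is (\ref{ident}) with $\gamma=\gamma_1^*$. Lemma~\ref{l:gauss} shows that $\gamma'=\gamma_1^*$.

Hence $\gamma^t\to\gamma_1^*$, the input of the denoiser converges to $H$, and $\tau^t\to\E m'(H,\gamma_1^*)=v^*$. Line 1 now gives $\gamma_1^*=\E[\sY/(1+v^*\sY)]$. But $v^*\gamma_2^*<1$, so as in (\ref{RG}),
\[
\gamma_1^*=\E\frac{\sY}{v^*\gamma_2^*+v^*\sY}>\E\frac{\sY}{1+v^*\sY}.
\]
This contradiction proves the theorem. \hfill$\square$

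\section{Proof of Theorem \ref{t:floor}}
The distributions used by the denoiser are discrete Gaussians with variance parameter $w=1/(1+\gamma)\le1$. So $m'$ is bounded and Appendix D applies. All constants below are independent of $s$ and $L$.

\subsection{VAMP}
Since $\sY\ge s^{-2}$, we have $\gamma_1^*\ge s^{-2}$. Round $X+Z/\sqrt{\gamma_1^*}$ to the lattice. The error is at most $2|Z|/\sqrt{\gamma_1^*}$, and it is zero if $|Z|<3$. Hence
\[
\frac13\ge4\,\E[Z^2;|Z|\ge3]\ge\gamma_1^*v^*=\E\frac{\sY}{\sY+\gamma_2^*}\ge\frac{L}{2(L+\gamma_2^*)} .
\]
This gives $\gamma_2^*\ge L/2$ and $v^*\le2/L$.

\subsection{UT-AMP}
With $d=6s$, Poisson summation shows that, as a function of $h$,
\[
\sum_{x\in d\mathbb Z}e^{hx-x^2/2w}\ \propto\ e^{wh^2/2}\Big(1+2\sum_{j\ge1}e^{-2\pi^2j^2w/d^2}\cos\frac{2\pi jwh}{d}\Big).
\]
Take two logarithmic derivatives. For small $s$, all $w\in[s/2,1]$ and all $h$,
\begin{equation}\label{poi}
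|m(h,\gamma)-wh|+|m'(h,\gamma)-w|\le s^{10}.
\end{equation}

The function $r(\tau)=1/\Gamma(\tau)$ is the harmonic mean of $\tau+s^2$ and $\tau+1/L$. For $\tau\ge s/2$, it satisfies $\tau+s^2/3\le r\le\tau+s^2$ and $1\le r'\le1+s^2$. On this range, $\chi=r/(1+r)$ therefore satisfies
\[
0<\chi'\le1-s/2,\qquad\chi(s/2)\ge s/2+s^2/20,\qquad\chi(s)<s .
\]
Let $\tau_*\in(s/2,s)$ be its fixed point. In iteration $t$ we have $w^t=\chi(\tau^t)$. By induction using (\ref{poi}), $\tau^t\ge s/2$ and $|\tau^{t+1}-\chi(\tau^t)|\le s^{10}$ for all $t$. Hence $\limsup_t|\tau^t-\tau_*|\le2s^9$.

Let $\hat X=\sfb/(1+\sY)$ be the linear estimate, and put $\eta^t=\tilde X^t-\hat X$ and $\zeta^t=\tau_*(\tilde U^t-\hat X)$. Put $\alpha=1-\tau_*$ and $\beta=\tau_*\sY/(1+\tau_*\sY)\in[1-2s,1]$. For large $t$, Lines 2--4 and (\ref{poi}) give
\[
\begin{bmatrix}\zeta^t\\ \eta^{t+1}\end{bmatrix}
=\left(\begin{bmatrix}\beta&-\beta\\ \beta&\alpha-\beta\end{bmatrix}+O(s^8)\right)
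\begin{bmatrix}\zeta^{t-1}\\ \eta^t\end{bmatrix}+O(s^{10}),
\]
where the last term is measured in $L^2$.

The displayed matrix is within $O(s)$ of its value at $\alpha=\beta=1$, which has the distinct eigenvalues $e^{\pm i\pi/3}$. It is therefore diagonalizable with bounded condition number, and its eigenvalues have modulus $\sqrt{\alpha\beta}\le1-s/4$. In the eigenbasis for each of the two values of $\sY$, the recursion contracts by a factor of at most $1-s/8$. Hence $\limsup_t\|\eta^t\|_{L^2}=O(s^9)$.

Finally, $\E(\hat X-\tilde X)^2\ge\E[\sY/(1+\sY)^2]\ge s^2/3$. So $\liminf_t\varepsilon_t\ge s^2/4$ for small $s$. \hfill$\square$

\end{document}
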